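\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,geometry,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\title{Only Steepest Descent in a Norm Tolerates All Gaussian Noise:\\
A Classification of Bounded, Stateless, Scale-Invariant Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the stateless, scale-invariant optimizers that converge under Gaussian gradient noise. These are the iterations $x_{t+1}=x_t-\eta_t\phi(g_t)$ in which $\phi$ is bounded, measurable, and depends only on the direction of $g_t\in\R^d$, $d\ge2$. (1) With step sizes $\eta t^{-p}$, $1/2<p\le1$, such an optimizer converges on all strongly convex quadratics under all centered, nonsingular, additive Gaussian noise if and only if it is, up to a null set, normalized steepest descent in some norm. The same condition characterizes convergence at all large batch sizes in least-squares regression with bounded, continuously distributed covariates and heteroscedastic Gaussian errors. (2) Any other rule is either confined to a hyperplane or, on some smooth convex problem with Gaussian noise, sends the loss to infinity with high probability for all small, nonincreasing, nonsummable step sizes. Such a problem exists for every fixed momentum. This happens to AlphaGrad, $\phi(g)=\tanh(\alpha g/\|g\|)$, for every $\alpha>0$, although both of its limiting cases converge. It also happens to Muon with Frobenius normalization and finitely many Newton--Schulz steps on matrices of size at least $3\times3$, although exact Muon converges. (3) AlphaGrad does descend in expectation when the Gaussian noise has effective rank at least a universal constant times $\sqrt{1+\alpha}$, and this order is optimal in high dimension. We also find all the ways to repair it by adding a nonnegative multiple of the normalized gradient.
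\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Adam \cite{Adam} stores two moment estimates for every parameter, and this cost has prompted a search for optimizers that adapt to the scale of the gradient without remembering it. The usual recipe passes the current gradient, or a single momentum buffer, through a bounded map that ignores its magnitude. Normalized SGD, signSGD \cite{Bernstein2018} and Muon \cite{Muon} all follow it. Each of the three is steepest descent in a norm, and choosing a norm has been proposed as a general method of optimizer design \cite{BernsteinNewhouse,Modular,Scion}.

Many other maps are available. Sane's AlphaGrad \cite{Sane} normalizes each gradient tensor and applies $\tanh(\alpha\,\cdot)$ to its entries, which interpolates between normalized SGD and signSGD. Implementations of Muon have the same two stages, with a polynomial acting on the singular values in place of $\tanh$. With exact gradients the choice is forgiving, since any uniformly acute angle between update and gradient gives descent. The analysis in \cite{Sane} uses this fact. It leaves stochastic convergence and the dependence on dimension open, and the accompanying experiments do not support its guideline $\alpha\propto\sqrt d$.

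These are instances of a general question: \emph{which scale-invariant maps still work when the gradient is noisy?} Skewed noise defeats even normalized SGD and signSGD \cite{CutkoskyMehta,Karimireddy}. The natural test is therefore Gaussian noise, which is what averaging over a large mini-batch produces. It looks like a mild test, because the noise is symmetric, unimodal and light-tailed.

We show that this test already forces the map to come from a norm. Throughout, the map is bounded and measurable, the dimension is at least two, and the batch size and momentum stay fixed during a run. There are three contributions.
\begin{enumerate}[itemsep=2pt]
\item \textbf{Classification} (Theorem \ref{thm:main}). With step sizes $\eta t^{-p}$, $1/2<p\le1$, a stateless scale-invariant optimizer converges on all strongly convex quadratics under Gaussian noise exactly when it is steepest descent in a norm, up to a null set. No continuity, symmetry or descent property is assumed. The same class is characterized by large-batch convergence in heteroscedastic Gaussian regression.
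\item \textbf{Divergence} (Theorem \ref{thm:ascent} and Corollary \ref{cor:squash}). Every other rule that is not confined to a hyperplane can be made to climb a smooth convex loss without bound. This includes AlphaGrad for every $\alpha>0$, and Frobenius-normalized Newton--Schulz Muon on matrices of size at least $3\times3$.
\item \textbf{The safe range of $\alpha$, and a repair} (Theorems \ref{thm:rank} and \ref{thm:repair}). Under Gaussian noise of large effective rank $r$, the steepness up to which AlphaGrad descends in every dimension is of order $r^2$. An explicit stateless correction turns AlphaGrad into steepest descent in a norm for every $\alpha$.
\end{enumerate}

The reason for the rigidity is that $\E|Z|^{-1}=\infty$ for a standard normal $Z$. The Jacobian of a scale-invariant map has size $1/\|g\|$. When the noise is nearly one-dimensional, the divergence of this expectation makes the Jacobian in a single direction dominate the average. Gaussian noise can thus test the map point by point.

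Section \ref{sec:formulation} defines the class of optimizers. Section \ref{sec:convergence} proves the classification and the divergence theorem. Section \ref{sec:alpha} treats the choice of $\alpha$ and the repair, and Section \ref{sec:related} compares the results with earlier work.

\section{Scale-Invariant Optimizers: Mathematical Formulation}
\label{sec:formulation}

Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\tilde g=g/\|g\|$, with $\tilde0=0$. A function is $L$-smooth if its gradient is $L$-Lipschitz. All covariances denoted by $\Sigma$ are positive definite.

\begin{definition}[Rules]
A \emph{rule} is a bounded Borel map $\phi:\R^d\to\R^d$ with $\phi(cg)=\phi(g)$ for all $c>0$. It is a \emph{norm rule} if $\phi=\nabla N$ almost everywhere for some norm $N$. It is \emph{degenerate} if $\ip v{\phi}=0$ almost everywhere for some $v\ne0$.
\end{definition}

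The vector $\nabla N(g)$ maximizes $\ip gv$ over the unit ball of the norm dual to $N$. Norm rules are therefore the normalized steepest descent methods, also known as linear minimization oracle (LMO) methods. The Euclidean, $\ell_1$ and nuclear norms give normalized SGD, signSGD and exact Muon. A degenerate rule keeps its iterates in a hyperplane whenever its input has a density.

Starting from a deterministic point $x_1$ and $m_0=v_0=0$, the optimizer repeats three steps.
\begin{enumerate}
\item \textbf{Gradient Estimate:} draw a stochastic gradient $g_t$ of $f$ at $x_t$.
\item \textbf{Optional Input Momentum:} for a fixed $\beta\in[0,1)$, set
\begin{equation}\label{eq:input}
m_t=\beta m_{t-1}+(1-\beta)g_t .
\end{equation}
\item \textbf{Update with Optional Output Momentum:} for a fixed $\gamma\in[0,1)$, set
\begin{equation}\label{eq:output}
v_t=\gamma v_{t-1}+\eta_t\phi(m_t),\qquad x_{t+1}=x_t-v_t .
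\end{equation}
\end{enumerate}
The \emph{stateless} case is $\beta=\gamma=0$. Muon uses input momentum, while the optional momentum of \cite{Sane} is on the output. On a single tensor, AlphaGrad is the rule
\begin{equation}\label{eq:alphagrad}
\phi_\alpha(g)=\tanh(\alpha\tilde g),
\end{equation}
with $\tanh$ applied entrywise. The original divides by $\|g\|+\epsilon$. We take $\epsilon=0$, except in Corollary \ref{cor:squash}.

For a bounded Borel map $\phi$, define the mean update and its linearization by
\[
\bar\phi_\Sigma(\mu)=\E\,\phi(\mu+\xi),\quad \xi\sim\Gauss(0,\Sigma),
\qquad J_\Sigma=D\bar\phi_\Sigma(0).
\]
As a Gaussian convolution, $\bar\phi_\Sigma(\mu)$ is $C^\infty$ in $(\mu,\Sigma)$ even when $\phi$ is discontinuous.

\begin{definition}[Uphill Pairs]
We call $(\mu,\Sigma)$ an \emph{uphill pair} for $\phi$ if $\ip\mu{\bar\phi_\Sigma(\mu)}<0$.
\end{definition}

\section{Convergence Analysis}
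\label{sec:convergence}

We first determine which rules converge, and then describe how the others fail.

\subsection{Convergence in the Stochastic Setting}

We fix a step-size schedule and consider two models of noise. The first is additive. In the second, the noise comes from sampling a mini-batch.

\begin{assumption}[Step Sizes]\label{asm:steps}
$\eta_t=\eta t^{-p}$, where $\eta>0$ and $1/2<p\le1$.
\end{assumption}

\begin{assumption}[Symmetric Additive Noise]\label{asm:additive}
The objective $f$ is $L$-smooth and bounded below, and $g_t=\nabla f(x_t)+\xi_t$. The $\xi_t$ are i.i.d.\ and integrable. Their law has a density, is invariant under $\xi\mapsto-\xi$, and has $0$ in its support.
\end{assumption}

\begin{assumption}[Mini-Batch Regression]\label{asm:regression}
The covariate $a\in\R^d$ is bounded and has a density. The label is $y=\ip a{x^*}+\sigma(a)Z$, where $Z$ is an independent standard normal and $0<\sigma_-\le\sigma(a)\le\sigma_+<\infty$. Each step draws $B\ge d$ fresh independent samples and uses
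\[
g_t=\frac1B\sum_{j=1}^B a_j\bigl(\ip{a_j}{x_t}-y_j\bigr).
\]
In this model we write $H=\E[aa^\top]$ and $\Sigma=\E[\sigma(a)^2aa^\top]$.
\end{assumption}

\subsubsection{Key Lemmas}

\begin{lemma}[Gaussian Rigidity]\label{lem:rigidity}
Let $\phi$ be a rule such that $\bar\phi_\Sigma(0)=0$ and $v^\top J_\Sigma v\ge0$ for all $\Sigma$ and all $v$. Then $\phi$ is a norm rule or is degenerate.
\end{lemma}

\begin{proof}
In Steps 1--3 we assume that $\phi$ is smooth on $\R^d\setminus\{0\}$. Step 4 removes this assumption.

\emph{Step 1: $\phi$ is odd.} Fix a unit vector $u$. For $s>0$ let $\xi_s=Zu+s\zeta$, where $Z$ is a standard normal and $\zeta$ is an independent standard Gaussian vector in $u^\perp$. Its covariance $\Sigma_s$ is positive definite. By dominated convergence,
\[
0=\lim_{s\to0}\E\,\phi(\xi_s)=\tfrac12\bigl(\phi(u)+\phi(-u)\bigr).
\]
Hence $\phi$ is odd, and its Jacobian $D\phi$ is even and homogeneous of degree $-1$.

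\emph{Step 2: the noise recovers $D\phi$ pointwise.} Since $d\ge2$, the function $1/\|g\|$ is locally integrable, and almost every line in a given direction misses the origin. Integration by parts along such lines gives
\[
J_{\Sigma_s}=\E\,D\phi(\xi_s)=\E\bigl[\|\xi_s\|^{-1}D\phi(\tilde\xi_s)\bigr].
\]
The total weight $A_s=\E\|\xi_s\|^{-1}$ is finite. By monotone convergence, $A_s\to\E|Z|^{-1}=\infty$ as $s\to0$. On the other hand, $\Prob(|Z|\le y)\le y$ and $\|\xi_s\|\ge s\|\zeta\|$, so for every $\delta>0$,
\[
\E\bigl[\|\xi_s\|^{-1}\mathbf 1\{s\|\zeta\|\ge\delta|Z|\}\bigr]
\le\E\Bigl[\frac1{s\|\zeta\|}\cdot\frac{s\|\zeta\|}\delta\Bigr]=\frac1\delta .
\]
Outside this event, $\tilde\xi_s$ is within distance $\delta$ of $u$ or $-u$. As $D\phi$ is even and continuous on the sphere, it follows that
\[
A_s^{-1}J_{\Sigma_s}\longrightarrow D\phi(u)\qquad(s\to0).
\]
Therefore $v^\top D\phi(g)v\ge0$ for all $v$ and all $g\ne0$.

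\emph{Step 3: $\phi$ maximizes a linear function.} Integrating along a segment gives $\ip{\phi(g)-\phi(g')}{g-g'}\ge0$ when the segment avoids the origin. By continuity the inequality holds for all nonzero $g,g'$. Replace $g'$ by $cg'$ and let $c\downarrow0$. Scale invariance yields
\begin{equation}\label{eq:max}
\ip{\phi(g)}g\ge\ip{\phi(g')}g .
\end{equation}

\emph{Step 4: general rules.} Let $k_n$ be smooth probability densities on $SO(d)$ whose supports shrink to the identity, and put
\[
\phi_n(g)=\int Q^\top\phi(Qg)\,k_n(Q)\,dQ .
\]
For $P\in SO(d)$ we have $\phi_n(Pe_1)=P\int Q^\top\phi(Qe_1)k_n(QP^\top)\,dQ$, which is smooth in $P$. Thus $\phi_n$ is a rule that is smooth away from the origin. Its mean update is $\int Q^\top\bar\phi_{Q\Sigma Q^\top}(Q\mu)k_n(Q)\,dQ$, so it inherits both hypotheses. By Steps 1--3, $\phi_n$ is odd and satisfies \eqref{eq:max}.

Rotations act continuously on $L^1$ of the sphere, so $\phi_n\to\phi$ in that space. A subsequence then converges pointwise on a symmetric cone $E\subset\R^d\setminus\{0\}$ of full measure. On $E$ the rule $\phi$ is odd and satisfies \eqref{eq:max}. Define
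\[
N(g)=\sup_{g'\in E}\ip{\phi(g')}g .
\]
This is a seminorm, and \eqref{eq:max} says that $\phi(g)\in\partial N(g)$ for $g\in E$. Hence $\phi=\nabla N$ almost everywhere. If $N(v)=0$ for some $v\ne0$, then $\ip v\phi=0$ on $E$ and $\phi$ is degenerate. Otherwise $N$ is a norm.
\end{proof}

\begin{lemma}[Alignment of Norm Rules]\label{lem:alignment}
Let $\phi=\nabla N$ almost everywhere, where $N$ is a norm.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For almost every $g$ and all $\mu$, we have $\ip\mu{\phi(g)}\ge N(g)-N(g-\mu)$.
\item If $\zeta$ is symmetric, then $\E[N(\mu+\zeta)-N(\zeta)]\ge\E\,(N(\mu)-N(\zeta))_+$.
\item $\bar\phi_\Sigma(0)=0$. For each $\Sigma$ and $M$ there is $c>0$ with $\ip\mu{\bar\phi_\Sigma(\mu)}\ge c\|\mu\|^2$ whenever $\|\mu\|\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the subgradient inequality. Part (b) follows from symmetry and
\[
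\tfrac12\bigl(N(\zeta+\mu)+N(\zeta-\mu)\bigr)\ge\max\{N(\zeta),N(\mu)\}.
\]
For (c), note first that $\nabla N$ is odd. For $v\ne0$, the distribution $\partial_v^2N$ is a nonnegative measure. It is nonzero because a norm is not affine on any line. The number $v^\top D\bar\phi_\Sigma(\mu)v$ is the integral of the positive density of $\Gauss(\mu,\Sigma)$ against this measure, so it is positive. Compactness and integration from $0$ to $\mu$ finish the proof.
\end{proof}

\begin{lemma}[Large Batches]\label{lem:batch}
Let $\phi$ be a rule, and let Assumption \ref{asm:regression} hold. Write $F_B(z)$ for the mean of $\phi(g_t)$ when $x_t=x^*+z/\sqrt B$. The law of $g_t$ has a positive density and is continuous in $z$ in total variation. The map $F_B$ is $C^\infty$, and $F_B(z)\to\bar\phi_\Sigma(Hz)$ in $C^1$ on bounded sets as $B\to\infty$. For a norm rule, $F_B(0)=0$.
\end{lemma}

\begin{proof}
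Let $\hat H$ and $\hat\Sigma$ be the batch averages of $aa^\top$ and $\sigma(a)^2aa^\top$. Both are positive definite almost surely. Given the covariates, $\sqrt B\,g_t\sim\Gauss(\hat Hz,\hat\Sigma)$. Scale invariance therefore gives $F_B(z)=\E\,\bar\phi_{\hat\Sigma}(\hat Hz)$, which implies the last claim.

Let $q$ be the standard Gaussian density and $K=\hat\Sigma^{-1/2}\hat H$. Then
\[
\bar\phi_{\hat\Sigma}(\hat Hz)=\int\phi(\hat\Sigma^{1/2}w)\,q(w-Kz)\,dw .
\]
Since $\hat\Sigma\succeq\sigma_-^2\hat H$, we have $K^\top K\preceq\sigma_-^{-2}\hat H$. So $\|K\|$ has a deterministic bound independent of $B$, and so does each $z$-derivative of the integral. This proves smoothness and continuity in total variation. Finally, $(\hat H,\hat\Sigma)\to(H,\Sigma)$ in probability. Joint smoothness of $\bar\phi_\Sigma(\mu)$ and bounded convergence give the $C^1$ limit.
\end{proof}

\begin{lemma}[Points That Are Not Limits]\label{lem:avoid}
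Run a nondegenerate rule without momentum under Assumption \ref{asm:steps}. Suppose that, given the past, $g_t$ has law $P_{x_t}$. Suppose also that $P_x$ has a positive density, is continuous in $x$ in total variation, and that $F(x)=\int\phi\,dP_x$ is $C^\infty$. If $F(x^*)\ne0$, or if $DF(x^*)$ has an eigenvalue with negative real part, then $\Prob(x_t\to x^*)=0$ for every $x_1$.
\end{lemma}

\begin{proof}
Write $x_{t+1}=x_t-\eta_tF(x_t)+\eta_tw_t$, where the $w_t$ are bounded martingale differences. The series $\sum\eta_tw_t$ converges almost surely. On the event $x_t\to x^*$ the series $\sum\eta_tF(x_t)$ therefore converges, which is impossible if $F(x^*)\ne0$.

If $F(x^*)=0$, we use Pemantle's theorem \cite[Theorem 1]{Pemantle}. It concerns recursions of this form with smooth $F$, bounded martingale differences, steps as in Assumption \ref{asm:steps}, and a zero $x^*$ at which $-DF$ has an eigenvalue with positive real part. It states that $\Prob(x_t\to x^*)=0$, provided that
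\[
\E\bigl[\ip\theta{w_t}_+\mid\text{past}\bigr]\ge c>0
\]
for all unit vectors $\theta$ whenever $x_t$ lies in some neighborhood of $x^*$.

Here this conditional expectation is a continuous function of $(x_t,\theta)$. It is positive at $x_t=x^*$, because there $\ip\theta{\phi(g_t)}$ has mean zero and, by nondegeneracy, does not vanish almost surely. Compactness of the sphere gives the required $c$.
\end{proof}

\subsubsection{Classification Theorem}

\begin{theorem}[Classification]\label{thm:main}
Fix step sizes satisfying Assumption \ref{asm:steps}, and let $\gamma=0$. For a rule $\phi$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\phi$ is a norm rule.
\item For every problem satisfying Assumption \ref{asm:additive}, every $\beta\in[0,1)$ and every $x_1$, we have $\nabla f(x_t)\to0$ almost surely.
\item For every strongly convex quadratic, every i.i.d.\ additive noise $\Gauss(0,\Sigma)$ and every $x_1$, the stateless iterates converge to the minimizer with positive probability.
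\item For every problem satisfying Assumption \ref{asm:regression}, there is $B_0$ such that, for every $B\ge B_0$ and every $x_1$, the stateless iterates converge to $x^*$ almost surely.
\end{enumerate}
If $\phi$ is neither a norm rule nor degenerate, there is a single regression problem on which the stateless iterates satisfy $\Prob(x_t\to x^*)=0$ for all sufficiently large $B$ and all $x_1$.
\end{theorem}

\begin{proof}
\emph{(i)$\Rightarrow$(ii).} Constants $C$ in this part do not depend on $t$. Put $\mu_t=\nabla f(x_t)$. Since $\phi$ is bounded, $\|\mu_{t+1}-\mu_t\|\le C\eta_t$ and $\|\mu_t\|\le Ct$. With independent copies $\xi_j'$ of the noise, define
\[
\zeta=(1-\beta)\sum_{j\ge0}\beta^j\xi_j',\qquad G(\mu)=\E[N(\mu+\zeta)-N(\zeta)].
\]
The vector $\zeta$ is symmetric. It has $0$ in its support, because a long initial part of the series and the independent remainder are both small with positive probability. By Lemma \ref{lem:alignment}(b), $G\ge0$ and $\inf_{\|\mu\|\ge\delta}G(\mu)>0$ for every $\delta>0$.

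Choose $k=k(t)=O(\log t)$ with $\beta^{k+1}\le t^{-2}$, and consider $t\ge2$ large enough that $k\le t/2$. The vector $\zeta_t=(1-\beta)\sum_{j=0}^k\beta^j\xi_{t-j}$ is independent of $\mu_{t-k}$. Unrolling \eqref{eq:input} gives
\[
\E\|\mu_t-\mu_{t-k}\|+\E\|m_t-\mu_{t-k}-\zeta_t\|\le Ck\eta_{t-k}+Ct\beta^{k+1}\le C\eta_t\log t .
\]
Moreover, $\zeta_t$ can be coupled with $\zeta$ at mean distance at most $Ct^{-2}$. The vector $m_t$ has a density, and $N$ and $G$ are Lipschitz. Lemma \ref{lem:alignment}(a) therefore gives
\[
\E\ip{\mu_t}{\phi(m_t)}\ge\E[N(\mu_{t-k}+\zeta_t)-N(\zeta_t)]-C\eta_t\log t\ge\E\,G(\mu_t)-C\eta_t\log t .
\]
Now sum the smoothness inequality $f(x_{t+1})\le f(x_t)-\eta_t\ip{\mu_t}{\phi(m_t)}+C\eta_t^2$. Since $f$ is bounded below and $\sum\eta_t^2\log t<\infty$, we obtain $\sum\eta_t\E\,G(\mu_t)<\infty$. Almost surely, then,
\[
\sum_t\eta_t\mathbf 1\{\|\mu_t\|\ge\delta\}<\infty\qquad\text{for every }\delta>0 .
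\]
As $\sum\eta_t=\infty$, we have $\|\mu_t\|<\delta$ infinitely often. Each passage from above $2\delta$ to below $\delta$ adds at least $\delta/C$ to the displayed sum, so there are finitely many such passages. Hence $\mu_t\to0$.

\emph{(ii)$\Rightarrow$(iii)} is immediate.

\emph{(i)$\Rightarrow$(iv).} We claim that $\ip{Hz}{F_B(z)}>0$ for all $z\ne0$ when $B$ is large. Lemma \ref{lem:alignment}(a), applied to $\sqrt B\,g_t$, and the triangle inequality give
\[
\ip{Hz}{F_B(z)}\ge N(Hz)-2\,\E N(\sqrt B\,g_t-Hz)\ge N(Hz)-C\bigl(1+\|z\|\,\E\|\hat H-H\|\bigr),
\]
with $C$ independent of $z$ and $B$. This proves the claim outside a fixed ball. Inside that ball, Lemma \ref{lem:batch} gives $\|F_B(z)-\bar\phi_\Sigma(Hz)\|\le o(1)\|z\|$ uniformly as $B\to\infty$, and Lemma \ref{lem:alignment}(c) proves the claim there too.

Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$. By the claim,
\[
\E[f(x_{t+1})\mid\text{past}]\le f(x_t)-\eta_t\omega(x_t)+C\eta_t^2
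\]
for a continuous $\omega\ge0$ that vanishes only at $x^*$. By supermartingale convergence, almost surely $f(x_t)$ has a finite limit and $\sum\eta_t\omega(x_t)<\infty$. A positive limit would eventually confine $x_t$ to a compact set on which $\omega>0$, contradicting $\sum\eta_t=\infty$. So $x_t\to x^*$.

\emph{If (i) fails, then (iii) and (iv) fail.} For a degenerate rule, $\ip v{x_t}$ is almost surely constant in both models. Convergence then fails whenever $\ip v{x_1-x^*}\ne0$.

Suppose that $\phi$ is nondegenerate. By Lemma \ref{lem:rigidity}, some $\Sigma$ satisfies $\bar\phi_\Sigma(0)\ne0$, or $v^\top J_\Sigma v<0$ for some $v$. In the first case take $H=I$. In the second, the matrix $J_\Sigma vv^\top$ has the negative eigenvalue $v^\top J_\Sigma v$, and we take $H=vv^\top+\delta I$ with $\delta>0$ small. Either way,
\begin{equation}\label{eq:bad}
\bar\phi_\Sigma(0)\ne0\quad\text{or}\quad J_\Sigma H\text{ has an eigenvalue with negative real part.}
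\end{equation}
Lemma \ref{lem:avoid} with $P_x=\Gauss(H(x-x^*),\Sigma)$ shows that (iii) fails.

To construct a regression problem, write $H^{-1/2}\Sigma H^{-1/2}=\sum_i\sigma_i^2u_iu_i^\top$ with orthonormal $u_i$. Put $a^{(i)}=\sqrt d\,H^{1/2}u_i$, so that
\[
H=\frac1d\sum_{i=1}^da^{(i)}a^{(i)\top},\qquad\Sigma=\frac1d\sum_{i=1}^d\sigma_i^2a^{(i)}a^{(i)\top}.
\]
Let $a$ be uniform on the union of disjoint balls of equal radius around the $a^{(i)}$, and let $\sigma(a)=\sigma_i$ on the $i$th ball. Condition \eqref{eq:bad} is open in $(H,\Sigma)$, so it holds for this problem if the radius is small. By Lemma \ref{lem:batch}, for all large $B$ either $F_B(0)\ne0$ or $DF_B(0)$ has an eigenvalue with negative real part. Lemma \ref{lem:avoid} now gives the last assertion of the theorem, and (iv) fails.
\end{proof}

Layer-wise methods are invariant under a separate rescaling of each tensor. This extra invariance determines how the norms of the tensors are combined.

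\begin{corollary}[Tensor-wise Invariance]\label{cor:modular}
Write $g=g^1+\dots+g^n$ according to a partition of the coordinates into tensors. Suppose that $\phi(\sum c_jg^j)=\phi(g)$ for all $c_1,\dots,c_n>0$, and that $\phi$ satisfies the conditions of Theorem \ref{thm:main}. Then $N(g)=\sum_jN(g^j)$. That is, $\phi$ is steepest descent in a maximum of per-tensor norms.
\end{corollary}

\begin{proof}
For almost every $g$, Euler's identity $N(\sum c_jg^j)=\sum c_j\ip{\phi(g)}{g^j}$ holds for all positive rational $c_j$. By continuity it holds for all $c_j\ge0$. So $N(g)=\sum_jN(g^j)$ almost everywhere, and hence everywhere.
\end{proof}

\subsection{Divergence in the Convex Setting}

On a quadratic, a rule that is not a norm rule misses the minimizer. When the gradient is bounded, the signal need never outgrow the noise, and the loss can increase indefinitely.

\begin{theorem}[Ascent on a Convex Loss]\label{thm:ascent}
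Every rule that is neither a norm rule nor degenerate has an uphill pair.

Let $\phi$ be any bounded Borel map with an uphill pair $(\mu,\Sigma)$. There are a convex, coercive, $1$-smooth function $f$ with a unique minimizer, a point $x_1$, and $c>0$ with the following property. Given $\beta,\gamma\in[0,1)$ and $\delta>0$, run \eqref{eq:input}--\eqref{eq:output} with i.i.d.\ additive noise $\Gauss(0,\frac{1+\beta}{1-\beta}\Sigma)$. Then for some $\bar\eta>0$, with probability at least $1-\delta$,
\[
\nabla f(x_{T+1})=\mu\quad\text{and}\quad f(x_{T+1})-\min f\ge c\sum_{t=1}^T\eta_t\qquad\text{for all }T,
\]
simultaneously for all step sizes $\bar\eta\ge\eta_1\ge\eta_2\ge\dots>0$.
\end{theorem}

\begin{proof}
For the first claim, take a $\Sigma$ that violates the hypotheses of Lemma \ref{lem:rigidity}. If $\bar\phi_\Sigma(0)\ne0$, let $\mu=-s\bar\phi_\Sigma(0)$. Otherwise let $\mu=sv$, where $v^\top J_\Sigma v<0$. For small $s>0$ this is an uphill pair.

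For the second claim, let $\ell(y)=\ip\mu y-\kappa\|y\|$. Choose $\kappa\in(0,\|\mu\|)$ so small that
\[
2c:=\E\,\ell\bigl(-\phi(\mu+\xi)\bigr)>0,\qquad\xi\sim\Gauss(0,\Sigma).
\]
The function $\ell$ is superadditive and positively homogeneous, and $\ell(\mu)>0$. Take $x_1=2\mu$ and
\[
f(x)=\min_y\Bigl\{\max\bigl(|\ip\mu y|,\kappa\|y\|\bigr)+\tfrac12\|x-y\|^2\Bigr\}.
\]
This is the Moreau envelope of a norm. It is convex, coercive and $1$-smooth, and it vanishes only at $0$. If $\ell(x-\mu)\ge0$, then $\mu$ is a subgradient of that norm at $y=x-\mu$, so this $y$ attains the minimum. Hence
\begin{equation}\label{eq:cone}
\ell(x-\mu)\ge0\quad\Longrightarrow\quad\nabla f(x)=\mu\ \text{ and }\ f(x)\ge\ell(x-\mu).
\end{equation}

Let $m_t'$ be given by \eqref{eq:input} with $g_t=\mu+\xi_t$, and put $Y_t=\ell(-\phi(m_t'))$. The sequence $m_t'$ is a Gaussian autoregression whose stationary version is ergodic, with marginal law $\Gauss(\mu,\Sigma)$. The law of $m_1'$ is absolutely continuous with respect to this marginal. The ergodic theorem therefore gives $T^{-1}\sum_{t\le T}Y_t\to2c$ almost surely. In particular,
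\[
W=\sup_{T\ge0}\sum_{t\le T}(c-Y_t)<\infty\quad\text{almost surely.}
\]
Choose $\bar\eta$ so that the event $\bar\eta W\le(1-\gamma)\ell(\mu)$ has probability at least $1-\delta$, and work on this event.

By \eqref{eq:cone}, $\nabla f(x_1)=\mu$. Suppose that $\nabla f(x_t)=\mu$ for all $t\le T$. Then
\[
x_{T+1}=x_1-\sum_{t\le T}w_t\phi(m_t'),\qquad w_t=\eta_t(1+\gamma+\dots+\gamma^{T-t}).
\]
The weights $w_t$ are nonincreasing, and $w_1\le\bar\eta/(1-\gamma)$. Superadditivity and summation by parts give
\[
\ell(x_{T+1}-\mu)\ge\ell(\mu)+\sum_{t\le T}w_tY_t\ge\ell(\mu)-w_1W+c\sum_{t\le T}w_t\ge c\sum_{t\le T}\eta_t .
\]
Together with \eqref{eq:cone}, this completes the induction.
\end{proof}

\begin{corollary}[Normalizing and Then Reshaping]\label{cor:squash}
Each of the following rules has an uphill pair, and so diverges as in Theorem \ref{thm:ascent}.
\begin{enumerate}[label=(\alph*),noitemsep]
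\item AlphaGrad, for every $\alpha>0$ and $d\ge2$.
\item The entrywise rule $\psi(\tilde g)$, for every odd nonlinear $\psi\in C^1[-1,1]$ and $d\ge3$.
\item The rule $P(G/\|G\|_F)$ on $m\times n$ matrices with $m,n\ge3$, for every nonlinear polynomial $P(X)=\sum_kc_k(XX^\top)^kX$.
\end{enumerate}
An uphill pair still exists if a constant $\epsilon>0$ is added to the normalizer, or if the map acts on one tensor of a model whose other tensors use bounded Borel maps.
\end{corollary}

\begin{proof}
These rules are $C^1$ away from the origin, so they can be norm rules only if their Jacobians are symmetric. At a unit vector $u$, the Jacobian of $\psi(\tilde g)$ has off-diagonal entries $-\psi'(u_i)u_iu_j$. Symmetry requires $\psi'(u_i)=\psi'(u_j)$ whenever $u_iu_j\ne0$. This fails for $\psi=\tanh(\alpha\,\cdot)$, whose derivative is strictly decreasing on $[0,1]$. When $d\ge3$, we can fix $u_i$ and let $u_j\to0$, which shows that symmetry forces $\psi$ to be linear.

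These rules are also nondegenerate. If $\ip v{\psi(u)}=0$ for all unit $u$, changing the sign of $u_i$ shows that $v_i\psi(u_i)=0$ for all $u$. Thus $v=0$.

Rule (c) restricts on diagonal matrices to a rule of type (b), so its Jacobian is not symmetric. It commutes with orthogonal transformations on both sides. If its range were orthogonal to a nonzero matrix, the singular value decomposition would let us take that matrix diagonal, contradicting nondegeneracy in (b). Theorem \ref{thm:ascent} now applies in all three cases.

Let $\phi^\epsilon$ be the version with $\epsilon>0$. Then $\phi^\epsilon(sg)\to\phi(g)$ boundedly as $s\to\infty$, so $(s\mu,s^2\Sigma)$ is an uphill pair for $\phi^\epsilon$ when $s$ is large. For several tensors, extend $\mu$ by zero and $\Sigma$ by an identity block.
\end{proof}

\textit{Remark:} Part (b) covers two further proposals of \cite{Sane}: the map $\sin(k\tanh(\alpha\tilde g))$ with $k\ne0$, and mixtures $\lambda\tanh(\alpha\tilde g)+(1-\lambda)\tilde g$ with a constant $\lambda\ne0$. Part (c) covers any finite, positive number of Newton--Schulz steps, whatever their fixed coefficients, as long as the composition is nonlinear.

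\subsection{Discussion of the Results}

A larger fixed batch does not remove the failure. If $(\mu,\Sigma)$ is an uphill pair for a rule, so is $(s\mu,s^2\Sigma)$ for every $s>0$. For noise covariance $\Sigma/B$, Theorem \ref{thm:ascent} thus gives a loss on which the gradient norm stays at
\[
\|\mu\|\sqrt{\frac{1-\beta}{(1+\beta)B}} .
\]
This is consistent with analyses in which $B\to\infty$ or $\beta\to1$. It shows that, for rules other than norm rules, one of these limits is needed even when the noise is Gaussian.

For AlphaGrad the failure requires correlation between coordinates. The $i$th entry of $\phi_\alpha(g)$ is odd and nondecreasing in $g_i$ when the other entries are fixed. If $\Sigma$ is diagonal, conditioning on those entries gives $\mu_i\E[\phi_\alpha(g)_i]\ge0$. An experiment with isotropic noise would therefore not reveal the problem. The next section determines how much correlation is harmless.

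\section{Choosing the Steepness and Repairing the Transformation}
\label{sec:alpha}

\subsection{The Critical Steepness}

The relevant quantity is the \emph{effective rank} $r(\Sigma)=\tr\Sigma/\|\Sigma\|$, which lies between $1$ and $d$.

\begin{theorem}[Critical Steepness]\label{thm:rank}
There are universal constants $C,c>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $g\sim\Gauss(\mu,\Sigma)$ with $r(\Sigma)\ge C\sqrt{1+\alpha}$. Put $\rho_i=(\E g_i^2)^{1/2}$ and $\rho=(\E\|g\|^2)^{1/2}$. Then
\begin{equation}\label{eq:adamlike}
\ip\mu{\E\,\phi_\alpha(g)}\ge c\sum_{i=1}^d\frac{\mu_i^2}{\rho_i+\rho/\alpha}.
\end{equation}
\item If $r\ge1$, $\alpha\ge Cr^2$ and $d\ge C\alpha^2$, then $\phi_\alpha$ has an uphill pair with $r(\Sigma)\ge r$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
By scaling we may assume that $\rho=1$, and we may assume that $\mu\ne0$. Write $r=r(\Sigma)$ and $g=\mu+\xi$, and take $C\ge36$. Then $r\ge36$, $\|\mu\|^2+\tr\Sigma=1$ and $\|\Sigma\|\le1/r$. Let $S$ be the sum in \eqref{eq:adamlike}.

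We interpolate between the true normalizer and one that is even in $\xi$. For $s\in[0,1]$ put
\[
R_s^2=\|\xi\|^2+2s\ip\xi\mu+\|\mu\|^2=\|\xi+s\mu\|^2+(1-s^2)\|\mu\|^2,
\]
\[
z_i=\frac{\alpha g_i}{R_s},\qquad A(s)=\sum_i\mu_i\,\E\tanh z_i .
\]
The left side of \eqref{eq:adamlike} is $A(1)$. When working with coordinate $i$, we use the decomposition
\[
\xi=Zw+\zeta,\qquad\sigma_i^2=\Sigma_{ii},\quad Z=\xi_i/\sigma_i,\quad w=\Sigma e_i/\sigma_i .
\]
Here $\zeta$ is independent of $Z$ and has covariance $\Sigma-ww^\top$. In particular $\|w\|^2\le1/r$.

\emph{Step 1: $A(0)\ge S/120$.} Put $m=|\mu_i|$. Since $R_0$ is even in $\xi$, symmetrization gives
\[
\mu_i\,\E\tanh\frac{\alpha g_i}{R_0}=\frac m2\,\E\int_{-m}^m\frac\alpha{R_0}\sech^2\!\Bigl(\frac{\alpha(\xi_i+y)}{R_0}\Bigr)dy .
\]
The variable $\|\zeta\|^2+\|\mu\|^2$ has mean in $[1-1/r,1]$ and variance at most $2/r$. By Chebyshev's inequality, it lies in $[1/2,3/2]$ with probability at least $3/4$. Its square root differs from $R_0$ by at most $|Z|/6$.

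Let $M=\max(m,1/\alpha)$. The independent event $|Z|\le\min(1,M/\sigma_i)$ has probability at least $\frac23M/\max(M,\sigma_i)$. When both events occur, $R_0\in[1/2,2]$ and $|\xi_i|\le M$. The set of $y\in[-m,m]$ with $|\xi_i+y|\le1/\alpha$ then has length at least $\min(m,1/\alpha)=m/(\alpha M)$. On this set the integrand is at least $\frac\alpha2\sech^2(2)$. Hence
\[
\mu_i\,\E\tanh\frac{\alpha g_i}{R_0}\ge\frac{\sech^2(2)}8\cdot\frac{m^2}{\max(M,\sigma_i)}\ge\frac1{120}\cdot\frac{\mu_i^2}{\rho_i+1/\alpha}.
\]

\emph{Step 2: $\E R_s^{-6}\le11$.} For $t\ge0$, concavity of the logarithm gives $\det(I+2t\Sigma)\ge(1+2t\|\Sigma\|)^r$. The Laplace transform of a Gaussian quadratic form and the inequality $e^{-y}\le(1+2y/r)^{-r/2}$ yield
\[
\E e^{-tR_s^2}\le(1+2t\|\Sigma\|)^{-r/2}\exp\Bigl(-\frac{t\|\mu\|^2}{1+2t\|\Sigma\|}\Bigr)\le(1+2t/r)^{-r/2}\le(1+t/4)^{-4}.
\]
Therefore $\E R_s^{-6}=\frac12\int_0^\infty t^2\,\E e^{-tR_s^2}\,dt\le32/3$.

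\emph{Step 3: a small-ball estimate.} The angle $\vartheta=\arctan Z$ has density at most $1/2$. For a fixed $\vartheta_0$ we have $|g_i|/\sqrt{1+Z^2}=\rho_i|\sin(\vartheta-\vartheta_0)|$. Consequently,
\[
\Prob\bigl(|g_i|\le t\sqrt{1+Z^2}\bigr)\le\frac{\pi t}{2\rho_i}.
\]
Also $R_s\le\|\mu\|+\|\xi\|\le(2+\|\zeta\|)\sqrt{1+Z^2}$ and $\E\|\zeta\|\le1$. Conditioning on $\zeta$ gives $\Prob(|g_i|\le tR_s)\le5t/\rho_i$. It follows that $\E e^{-2|z_i|}\le\min\{1,5/(2\alpha\rho_i)\}$, and so
\[
\alpha\sum_i\mu_i^2\,\E e^{-2|z_i|}\le\tfrac72S .
\]

\emph{Step 4: integration by parts.} For $s<1$, the normalizer $R=R_s$ is bounded away from zero, which justifies the differentiations below. With $k(z)=z\sech^2z$,
\[
A'(s)=-\sum_i\mu_i\,\E\bigl[\ip\xi\mu\,k(z_i)R^{-2}\bigr].
\]
Put $b=\Sigma\mu$. Gaussian integration by parts replaces the factor $\ip\xi\mu$ by the directional derivative $\partial_b$ in $\xi$:
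\[
A'(s)=-\sum_i\mu_i\,\E\Bigl[R^{-3}\Bigl(\alpha b_ik'(z_i)-\bigl(z_ik'(z_i)+2k(z_i)\bigr)\partial_bR\Bigr)\Bigr].
\]
We have $|k'(z)|\le8e^{-|z|}$, $|zk'(z)+2k(z)|\le16|z|e^{-|z|}$ and $|\partial_bR|\le\|b\|$. Moreover $R^2=(1-s)R_0^2+s\|g\|^2\ge\|g\|^2/2$, so $\sum_iz_i^2\le2\alpha^2$. Apply Cauchy--Schwarz first to the sum and then to the expectation, and use Steps 2 and 3:
\[
|A'(s)|\le31\alpha\|b\|\,(\E R^{-6})^{1/2}\Bigl(\sum_i\mu_i^2\,\E e^{-2|z_i|}\Bigr)^{1/2}\le200\|b\|\sqrt{\alpha S}.
\]
Finally, $\|b\|\le\|\mu\|/r$, and $\rho_i\le1$ gives $\|\mu\|^2\le(1+1/\alpha)S$. Since $A$ is continuous on $[0,1]$,
\[
A(1)\ge\Bigl(\frac1{120}-\frac{200\sqrt{1+\alpha}}r\Bigr)S .
\]
This proves (a) when $C$ is large.
\end{proof}

\begin{proof}[Proof of (b)]
We correlate one saturated coordinate with many unsaturated ones. After enlarging $C$, we may assume that $r$ is an integer. In $\R^{r+1}$ let $y\sim\Gauss(m,\Lambda)$, where
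\[
m=e_1+\tau e_2,\qquad\tau=\frac1{1200r},\qquad\Lambda=\frac{I-aa^\top}r,\qquad a=\frac{e_1-e_2}{\sqrt2}.
\]
Then $\|y\|\ge\ip ay=(1-\tau)/\sqrt2\ge1/3$ almost surely, and $\E\|y\|^2\le3$. Put $u=y/\|y\|$.

Use the identity $\|y\|^{-1}=\int_0^\infty(\pi s)^{-1/2}e^{-s\|y\|^2}ds$ and complete the square. This gives
\[
\E u=\int_0^\infty(I+2s\Lambda)^{-1}m\,\nu(ds),\qquad\nu(ds)=(\pi s)^{-1/2}\,\E e^{-s\|y\|^2}\,ds .
\]
The total mass of $\nu$ is $\E\|y\|^{-1}\le3$. With $\theta=2s/(r+2s)$, we have $(I+2s\Lambda)^{-1}=(1-\theta)I+\theta aa^\top$. The second coordinate of the integrand is therefore at most $\tau-\theta/2$.

For $s\le1$ we have $\theta\ge2s/(3r)$, and Jensen's inequality gives $\E e^{-s\|y\|^2}\ge e^{-3}$. Thus $\int\theta\,d\nu\ge4e^{-3}/(9\sqrt\pi\,r)\ge12\tau$. We conclude that
\[
\E u_2\le-3\tau,\qquad\text{and also}\qquad\E|u_2|^3\le9\,\E y_2^2\le9/r .
\]

Let $K=d-r$, so that $K\ge3600\alpha^2$ when $C$ is large. Form $g\in\R^d$ from $y$ by replacing $y_2$ with $K$ copies of $y_2/\sqrt K$. This map is an isometry. With $\mu=\E g$, the inequality $\tanh z\le z+|z|^3/3$ gives
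\begin{align*}
\ip\mu{\E\,\phi_\alpha(g)}&=\E\tanh(\alpha u_1)+\tau\sqrt K\,\E\tanh\bigl(\alpha u_2/\sqrt K\bigr)\\
&\le1-3\alpha\tau^2+\frac{3\tau\alpha^3}{Kr}\le1-2\alpha\tau^2 .
\end{align*}
The last expression is negative when $\alpha\ge Cr^2$ and $C$ is large. The covariance of $g$ has effective rank $r$. Adding a small multiple of $I$ makes it positive definite, does not lower the effective rank, and preserves the strict inequality.
\end{proof}

\textit{Remark on the Comparison with Adam:} The sum in \eqref{eq:adamlike} is the inner product of $\mu$ with the vector of entries $\mu_i/(\rho_i+\rho/\alpha)$. That vector is Adam's update with exact moments and stabilizer $\rho/\alpha$. In the range of part (a), AlphaGrad therefore obtains a constant fraction of this idealized first-order descent without storing any moments.

\begin{corollary}[Stochastic Non-Convex Rate]\label{cor:rate}
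Let $\alpha\ge1$, let $f$ be $L$-smooth, and let $f(x_1)-\inf f\le\Delta$ with $\Delta>0$. Suppose that, given the past, $g_t\sim\Gauss(\nabla f(x_t),\Sigma_t)$ with $\tr\Sigma_t\le\sigma^2$ and $r(\Sigma_t)\ge C\sqrt{1+\alpha}$. Put $d_\alpha=\min(d,\alpha^2)$. Stateless AlphaGrad with the constant step $\eta=\sqrt{2\Delta/(Ld_\alpha T)}$ satisfies
\[
\frac1T\sum_{t=1}^T\E\frac{\|\nabla f(x_t)\|^2}{\|\nabla f(x_t)\|+\sigma}\le\frac2c\sqrt{\frac{2L\Delta\,d_\alpha}T}.
\]
\end{corollary}

\begin{proof}
The denominators in \eqref{eq:adamlike} are at most $2(\|\mu\|+\sigma)$, and $\|\phi_\alpha\|^2\le d_\alpha$. Smoothness gives
\[
\E f(x_{t+1})\le\E f(x_t)-\frac{c\eta}2\,\E\frac{\|\nabla f(x_t)\|^2}{\|\nabla f(x_t)\|+\sigma}+\frac{L\eta^2d_\alpha}2 .
\]
Sum over $t$ and substitute $\eta$.
\end{proof}

\subsection{A Hybrid Update That Is a Norm Rule}

Sane \cite{Sane} suggests mixing $\tanh(\alpha\tilde g)$ with $\tilde g$, possibly with an adaptive weight. Corollary \ref{cor:squash} rules out constant weights. With the coefficient of the $\tanh$ term fixed, we can determine all the nonnegative weights that work. Put
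\[
h(z)=z\tanh z-\log\cosh z .
\]

\begin{theorem}[Repair]\label{thm:repair}
Let $\alpha>0$, and let $\lambda\ge0$ be a bounded Borel function on the unit sphere. The rule $\tanh(\alpha\tilde g)+\lambda(\tilde g)\,\tilde g$ is a norm rule if and only if, almost everywhere,
\begin{equation}\label{eq:repair}
\boxed{\ \lambda(u)=\frac1\alpha\Bigl(b-\sum_{i=1}^dh(\alpha u_i)\Bigr)\quad\text{for a constant }b\ge d\,h\bigl(\alpha/\sqrt d\bigr).\ }
\end{equation}
\end{theorem}

\begin{proof}
The derivative of $y\mapsto h(\sqrt y)$ is $\frac12\sech^2\sqrt y$, so this function is concave. By Jensen's inequality, the maximum of $\sum_ih(\alpha u_i)$ on the sphere is $d\,h(\alpha/\sqrt d)$. The condition on $b$ thus says exactly that the expression in \eqref{eq:repair} is nonnegative.

For $b\in\R$ and $s>0$, define
\[
P_b(g,s)=\frac s\alpha\Bigl(b+\sum_i\log\cosh\frac{\alpha g_i}s\Bigr),\qquad N_b(g)=P_b(g,\|g\|),\qquad N_b(0)=0 .
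\]
The function $P_b$ is the perspective of a convex function, so it is jointly convex. At $s=\|g\|$ its gradient in $g$ is $\tanh(\alpha\tilde g)$, and its derivative in $s$ is the expression for $\lambda(\tilde g)$ in \eqref{eq:repair}. Hence $\nabla N_b$ is the hybrid rule with that weight.

If the weight is nonnegative, then for all nonzero $g,g'$,
\[
N_b(g')-N_b(g)\ge\ip{\tanh(\alpha\tilde g)}{g'-g}+\lambda(\tilde g)\bigl(\|g'\|-\|g\|\bigr)\ge\ip{\nabla N_b(g)}{g'-g}.
\]
So $N_b$ is convex. It is also even, homogeneous of degree one, and positive away from the origin. Thus it is a norm.

Conversely, suppose that the hybrid rule equals $\nabla N$ almost everywhere. Then $N-N_0$ is Lipschitz and homogeneous of degree one, and its gradient is almost everywhere radial. It is therefore constant on the sphere, which means that $N=N_b$ for some $b$. Nonnegativity of $\lambda$ gives the bound on $b$.
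\end{proof}

\textit{Remark:} The correction costs one more sum per tensor and no state. Take the smallest allowed $b$ and fix $d$. Then $\lambda=O(\alpha^3)$ as $\alpha\to0$, and $\lambda\le d\log2/\alpha$ for all $\alpha$. The repaired family therefore has the same two limits as AlphaGrad. Applied tensor by tensor it is still a norm rule, with the sum of the per-tensor norms.

\section{Related Work and Theoretical Context}
\label{sec:related}

\subsection{Comparison with Existing Results}

\paragraph{Nonlinear SGD under symmetric noise.}
Convergence of nonlinear stochastic gradient methods under symmetric noise goes back to Polyak and Tsypkin \cite{PolyakTsypkin}. Later work treats signSGD \cite{Bernstein2019}, clipping \cite{ChenWuHong}, and general entrywise or radial nonlinearities, with rates under heavy tails \cite{Jakovetic,Armacki}. Our implication (i)$\Rightarrow$(ii) follows the same symmetrization idea.

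\noindent\textit{Difference:} These works give sufficient conditions. To our knowledge, Theorem \ref{thm:main} is the first necessary and sufficient condition for bounded scale-invariant rules, and its necessity part uses only Gaussian noise.

\paragraph{Norm-based optimizer design.}
Bernstein and Newhouse \cite{BernsteinNewhouse}, Large et al.\ \cite{Modular} and Pethick et al.\ \cite{Scion} build optimizers from a chosen norm, typically a maximum of per-layer norms.

\noindent\textit{Difference:} There the norm is a design choice. Theorem \ref{thm:main} and Corollary \ref{cor:modular} derive both the norm and the maximum over layers from invariance and convergence.

\paragraph{Counterexamples and lower bounds.}
Normalized SGD and signSGD can fail under asymmetric noise \cite{CutkoskyMehta,Karimireddy}. Kim, Ozkara and Park \cite{Chained} show that several compositions of matrix normalizations are not LMOs for any set, in some cases by finding a gradient that is negatively aligned with the update. Zhang and Lin \cite{ZhangLin} prove worst-case lower bounds for row-normalized variants of Muon.

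\noindent\textit{Difference:} Theorem \ref{thm:ascent} applies to every nondegenerate rule that is not a norm rule. This includes rules such as AlphaGrad, whose update always makes an acute angle with its input.

\paragraph{AlphaGrad and inexact Muon.}
The guarantees of \cite{Sane} assume exact gradients, and the non-convex bound carries a factor $\sqrt d$. Stochastic guarantees for Muon with approximate orthogonalization appear in \cite{Shulgin,KimOh}, where the noise is controlled through the momentum or the batch size.

\noindent\textit{Difference:} With both held fixed, Corollary \ref{cor:squash} separates exact Muon from its polynomial implementations. Corollary \ref{cor:rate} gives AlphaGrad a stochastic rate that is bounded independently of $d$, under a condition on the noise whose order cannot be improved.

\paragraph{Proof techniques.}
The passage from monotonicity and scale invariance to linear maximization, in Step 3 of Lemma \ref{lem:rigidity}, is known in the economics of supply functions \cite{Kushnir}. Recovering point values by normalizing a logarithmically divergent kernel parallels Sj\"ogren's treatment of the square root of the Poisson kernel \cite{Sjogren}. Lemma \ref{lem:avoid} rests on \cite{Pemantle}. Gaussian integration by parts and perspective functions are standard tools.

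\subsection{Summary of the Classification}

Table \ref{tab:summary} applies the results to the rules discussed above.

\begin{table}[h]
\centering
\caption{Behavior under Gaussian noise at a fixed batch size. Vectors have $d\ge3$ entries, and matrices are at least $3\times3$.}
\label{tab:summary}
\begin{tabular}{@{}lcl@{}}
\toprule
Rule & Norm $N$ & Behavior\\
\midrule
Normalized SGD & $\ell_2$ & converges (Theorem \ref{thm:main})\\
signSGD & $\ell_1$ & converges (Theorem \ref{thm:main})\\
Exact Muon & nuclear & converges (Theorem \ref{thm:main})\\
AlphaGrad, any $\alpha>0$ & none & can diverge (Corollary \ref{cor:squash})\\
Hybrid with a constant weight & none & can diverge (Corollary \ref{cor:squash})\\
Newton--Schulz Muon & none & can diverge (Corollary \ref{cor:squash})\\
Hybrid with the weight \eqref{eq:repair} & $N_b$ & converges (Theorems \ref{thm:main}, \ref{thm:repair})\\
\bottomrule
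\end{tabular}
\end{table}

\section{Final Remarks}
\label{sec:conclusion}

A bounded, stateless, scale-invariant optimizer converges under all Gaussian gradient noise exactly when it is steepest descent in a norm. Interpolating between two such methods can destroy this property, as AlphaGrad shows. So can approximating one, as Newton--Schulz Muon shows. For a smooth rule, a single point with an asymmetric Jacobian certifies the failure.

These are worst-case statements. For a rule close to a norm rule, the harmful noise may have to be very anisotropic, and the constants in Theorem \ref{thm:rank} are not optimized. We have not treated weight decay or second-moment state, and we do not claim that this mechanism causes the instability that \cite{Sane} observed in DQN. The results do suggest an experiment: measure the effective rank of the gradient noise in each tensor, and compare AlphaGrad with the repaired rule where that rank is low.

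\begin{thebibliography}{99}\small
\bibitem{Armacki} A. Armacki, S. Yu, P. Sharma, G. Joshi, D. Bajovi\'c, D. Jakoveti\'c and S. Kar. High-probability convergence bounds for online nonlinear stochastic gradient descent under heavy-tailed noise. \emph{AISTATS}, 2025.
\bibitem{BernsteinNewhouse} J. Bernstein and L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325, 2024.
\bibitem{Bernstein2018} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem{Bernstein2019} J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. \emph{ICLR}, 2019.
\bibitem{ChenWuHong} X. Chen, Z. S. Wu and M. Hong. Understanding gradient clipping in private SGD: a geometric perspective. \emph{NeurIPS}, 2020.
\bibitem{CutkoskyMehta} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
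\bibitem{Jakovetic} D. Jakoveti\'c, D. Bajovi\'c, A. K. Sahu, S. Kar, N. Milo\v{s}evi\'c and D. Stamenkovi\'c. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{Muon} K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{Karimireddy} S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem{KimOh} G. Y. Kim and M. Oh. Convergence of Muon with Newton--Schulz. \emph{ICLR}, 2026.
\bibitem{Chained} S. Kim, K. Ozkara and Y. Park. Optimizing large language models with chained LMOs. arXiv:2610.10975, 2026.
\bibitem{Adam} D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{Kushnir} A. Kushnir and V. Krishnamoorthy. A simple characterization of supply correspondences. Preprint, 2022.
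\bibitem{Modular} T. Large, Y. Liu, M. Huh, H. Bahng, P. Isola and J. Bernstein. Scalable optimization in the modular norm. \emph{NeurIPS}, 2024.
\bibitem{Pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18:698--712, 1990.
\bibitem{Scion} T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls and V. Cevher. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem{PolyakTsypkin} B. T. Polyak and Ya. Z. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. \emph{Autom. Remote Control} 40, 1979.
\bibitem{Sane} S. Sane. AlphaGrad: non-linear gradient normalization optimizer. arXiv:2504.16020, 2025.
\bibitem{Shulgin} E. Shulgin, S. AlRashed, F. Orabona and P. Richt\'arik. Beyond the ideal: analyzing the inexact Muon update. Preprint, 2025.
\bibitem{Sjogren} P. Sj\"ogren. Une remarque sur la convergence des fonctions propres du laplacien \`a valeur propre critique. In \emph{Th\'eorie du potentiel}, Lecture Notes in Math.\ 1096, Springer, 1984.
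\bibitem{ZhangLin} J. Zhang and T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.
\end{thebibliography}

\end{document}
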